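# From One Dense Low-Rank Graph to a Wigner Ensemble in Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the edge probabilities of a random graph are known, entrywise standardization yields a Wigner ensemble, and any statistic can be calibrated by simulation. A test for the number of communities instead faces order $n$ unknown parameters. We reduce the second situation to the first.

Suppose that the edge probabilities are a known smooth increasing function of a matrix of rank at most $k$, with $k$ fixed. We construct a randomized transformation that returns a subgraph on $n-o(n)$ nodes and an explicit matrix $\tilde q$. Call the model regular if its probabilities are bounded away from $0$ and $1$ and the low-rank matrix has $k$ eigenvalues of order $n$. We prove three results. (1) For regular models, a vanishing fraction of the edges is lost, and the subgraph is within total variation distance $O(n^{-1/2}\log^4 n)$ of a graph with independent edges of probabilities $\tilde q$. (2) Without regularity the transformation may abstain, but every level-$\alpha$ test designed for $\tilde q$ has false alarm rate at most $\alpha+O(n^{-1/2}\log^4 n)$, uniformly over the null hypothesis. (3) Under entrywise $O(n^{-1/2})$ perturbations of a regular model, the signal orthogonal to the null model is preserved to first order, in the sense of contiguity.

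## I. Introduction

A network is usually observed once. To decide whether $k$ communities explain it, one fits a model with $k$ communities and looks for structure in the residuals. Realistic models, such as the Degree-Corrected Stochastic Block Model (DCSBM) [2], give every node its own parameters. Fitting them changes the law of the residuals, and this effect has had to be analyzed separately for each statistic.

Malinas, Song and Hero [1] proposed to transform the network into a standard object. They observed that
$$B_{ij}=\frac{A_{ij}-p_{ij}}{\sqrt{p_{ij}(1-p_{ij})}}$$
is a scaled Wigner ensemble when the $p_{ij}$ are the true edge probabilities. For the dense one-community DCSBM they defined a plug-in version $\hat B$. They conjectured that its extreme eigenvalues follow the Tracy–Widom law, and that the resulting test controls false alarms and has power tending to one.

We ask whether the Wigner ensemble itself can be obtained from a single snapshot. Plugging in cannot achieve this. For example, the residuals in [1] have zero row sums before scaling, so they are not independent. Estimating on held-out data is not enough either, because entrywise errors of order $n^{-1/2}$ add up to a Kullback–Leibler divergence of order $n$.

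Our approach is to estimate the probabilities and then alter the graph slightly, so that the estimate becomes its true parameter. We treat every fixed rank $k$, with unknown and possibly mixed memberships. The contributions are as follows.

1. For dense models whose $k$ eigenvalues are of order $n$, we compute from $A$ a matrix $\tilde B$ within total variation distance $O(n^{-1/2}\log^4 n)$ of a scaled Wigner ensemble with known entry distributions (Theorem IV.3).
2. Any statistic of the transformed graph can be calibrated by simulation. The false alarm bound is uniform over all models of rank at most $k$, with abstention counted as non-rejection. For $k=2$ we show that abstention cannot be avoided (Proposition V.3).
3. For local alternatives to the models in item 1, the transformation preserves the signal orthogonal to the null model (Theorem IV.4). The extreme eigenvalue test then has power tending to one above the same spectral threshold as with known parameters (Corollary V.2).

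These results give the conclusions of Conjectures 1 and 2 of [1] for $\tilde B$, for every fixed $k$. We make no claim about $\hat B$ itself.

Section II defines the models, and Section III discusses earlier work. Section IV constructs the transformation and states the main theorems. Section V applies them to testing, and Section VI concludes. The longer proofs are in Section VII.

## II. Preliminaries

As in [1], graphs may have loops. We identify a symmetric matrix with the array of its entries $e=(i,j)$, $i\le j$. Scalar functions, products and inequalities of arrays are entrywise. We write $\mathbb P_p$ for the law of a graph with independent $\mathrm{Bern}(p_e)$ entries, and $s_k(\cdot)$ for the $k$-th largest singular value.

**Definition II.1 (Low-rank graph ensemble).** Fix $k\in\mathbb N$, $\epsilon\in(0,1/2]$, and a link $f\in C^3(\mathbb R)$ such that $\inf f'>0$ and $f',f'',f'''$ are bounded. Let
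$$\mathcal M_k=\{P=f(\Theta)\in[0,1]^{n\times n}:\ \Theta=\Theta^T,\ \operatorname{rank}\Theta\le k\}.$$
We call $P\in\mathcal M_k$ *regular* if its entries lie in $[\epsilon,1-\epsilon]$ and $s_k(\Theta)\ge\epsilon n$.

With $f(x)=x$, the class $\mathcal M_k$ contains every DCSBM with at most $k$ communities, its mixed-membership version, and the $k$-dimensional random dot product graphs. Logistic and probit inner-product models with probabilities in $[\epsilon,1-\epsilon]$ are covered by modifying the link outside a compact interval. Given $A\sim\mathbb P_P$, the hypotheses are
$$H_0:P\in\mathcal M_k,\qquad H_1:P\notin\mathcal M_k .$$
The null models of [1] are the regular ones with $k=1$ and $f(x)=x$.

**Definition II.2 (Local alternative).** Fix $K$. A local alternative is a matrix $P=P^0+\Delta$, where $P^0=f(\Theta)\in\mathcal M_k$ is regular and $\max_e|\Delta_e|\le K/\sqrt n$. Let $x_1,\dots,x_n\in\mathbb R^k$ be the rows of a basis of the column space of $\Theta$. The tangent space of $\mathcal M_k$ at $P^0$ consists of the arrays
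$$f'(\Theta_{ij})(a_i^Tx_j+a_j^Tx_i),\qquad a_1,\dots,a_n\in\mathbb R^k .$$
We write $\Delta^\perp$ for the component of $\Delta$ orthogonal to this space in the inner product with weights $1/(p^0_e(1-p^0_e))$.

The signal in such an alternative is $\Delta^\perp$. Indeed, Lemma VII.1 implies that $P-\Delta^\perp$ is entrywise within $O(1/n)$ of another member of $\mathcal M_k$.

## III. Related Work

*a) Extreme eigenvalue tests.* Bickel and Sarkar [3] and Lei [4] proved Tracy–Widom limits for plug-in matrices under Erdős–Rényi and block model nulls. Hu, Chen and Zhu [5] refined the block model analysis. Wu et al. [6] describe the null law of a spectral statistic for the number of communities through Gaussian edge eigenvalues. The closest work in aim is [1].

*b) Other statistics.* Limit laws are known for signed polygons [7], self-normalized cycle counts [8], adjusted chi-square statistics [9] and subsampled residual sums [10]. Several of these results allow sparse graphs, on which our transformation abstains. Each of them calibrates one family of statistics.

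*c) General calibration methods.* Conditioning on a sufficient statistic calibrates any statistic in exponential-family block models with given labels [11]. The Bernoulli DCSBM is a curved family, and its degrees are not sufficient even for $k=1$. Barber and Janson [12] condition on an approximately sufficient statistic, with an error that vanishes under standard maximum likelihood asymptotics. Here the squared number of parameters is comparable to the number of observations. Yanchenko, Williams and Martin [13] obtain finite-sample validity for a particular split likelihood ratio. We know of no earlier method that calibrates arbitrary statistics under $\mathcal M_k$ while preserving local signals.

*d) Borrowed ideas.* Removing a nuisance parameter by random substitution goes back to Durbin [14]. Lemma IV.1 is a censored form of Pitman's conditional distribution for location families [15]. The estimators use the jackknife [16], the Nyström formula [17] and a standard nuclear norm bound [18]. The comparison of a mixture with a product measure is Ingster's second moment method [19].

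## IV. Transforming a Low-Rank Graph Ensemble

The construction has two parts. The first removes, exactly, an unknown shift of $\log P$ within a known linear space. We apply it to an estimated tangent space.

Since $\mathcal M_k$ is curved, this leaves an error of about $1/n$ in each of about $n^2$ entries, which is still visible in total variation. The second part replaces that error by a nearly centered random error, using estimates that the test never sees. Averaging over those estimates makes the error undetectable.

### A. Special Case with Log-Linear Parameters

Let $E$ be a set of node pairs, and let $L\subset\mathbb R^E$ be a subspace with orthogonal projection $\Pi$. Fix $q\in(0,1)^E$ and $\delta>0$. Put $\omega=1/(1-q)$ and $\tilde q=e^{-\delta}q$.

For $X\in[-\infty,\infty)^E$, consider the equation
$$\Pi[\omega(R-q)]=0,\qquad R=(X+u)_+,\qquad u\in L. \tag{1}$$
Its solutions are the minimizers over $L$ of the convex function
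$$\Phi(u)=\sum_e\omega_e\left[\tfrac12(X_e+u_e)_+^2-q_eu_e\right].$$
Let $G=\{e:R_e>0\}$. Call a solution *rigid* if no nonzero element of $L$ vanishes on $G$. A rigid solution is the only solution, because $\Phi$ is strictly convex near it.

For such an $R$ and for $\bar p\in(0,1)^E$, define a density on $L$ by
$$\pi_{\bar p}(v\mid R)\ \propto\ \prod_{e\in G}e^{v_e}\mathbf 1\{\bar p_ee^{v_e}\le e^{R_e}\}\prod_{e\notin G}(1-\bar p_ee^{v_e})_+ . \tag{2}$$
It is log-concave and positive near $0$. It is integrable because it is at most a constant times $\exp(-\sum_{e\in G}|v_e|)$, and this sum is a norm on $L$.

Given an offset $t\in\mathbb R^E$, the procedure $\mathcal K_t$ acts on a graph $A$ as follows.

1. Give each edge an independent standard exponential mark, and let $X_e$ be the mark minus $t_e$. Set $X_e=-\infty$ on non-edges.
2. Solve (1). Abstain unless there is a rigid solution with $u\le t$.
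3. Draw $v\sim\pi_q(\cdot\mid R)$. Abstain unless $v\ge-\delta$.
4. Return the subgraph $\tilde A=\{e:R_e>v_e+\delta\}$.

We write $\mathbb P_p\mathcal K_t$ for the sub-probability law of the output when $A\sim\mathbb P_p$. Throughout, $\xi$ denotes an array of independent standard exponential variables.

**Lemma IV.1.** *Let $X=\xi+\log\bar p$ with $\bar p\in(0,1)^E$. On the event that (1) has a rigid solution $u$, the conditional law of $u$ given $R$ is $\pi_{\bar p}(\cdot\mid R)$.*

*Proof.* Fix a set $G$ on which restriction from $L$ is injective. Let $\mathcal A_G$ be the set of $r\in\mathbb R^G$, extended by zero, that satisfy $\Pi[\omega(r-q)]=0$. This set is a translate of the $\omega$-orthogonal complement of $L|_G$. Hence $(r,u)\mapsto r-u|_G$ is an affine bijection from $\mathcal A_G\times L$ to $\mathbb R^G$.

Use $(r,u)$ as coordinates for $X|_G$. There is a rigid solution with support $G$ exactly when $r>0$ and $X_e\le-u_e$ for all $e\notin G$. In that case the solution is $u$, and $R=r$.

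The density of $X_e$ is $\bar p_ee^{-x}\mathbf 1\{x\ge\log\bar p_e\}$. The joint density of $(r,u)$ on this event is therefore a constant times
$$\mathbf 1\{r>0\}\prod_{e\in G}e^{u_e-r_e}\mathbf 1\{\bar p_ee^{u_e}\le e^{r_e}\}\prod_{e\notin G}(1-\bar p_ee^{u_e})_+ .$$
As a function of $u$, this is (2). ∎

**Proposition IV.2.** *Let $p,p'\in(0,1]^E$ and $t,t'\in\mathbb R^E$.*

*(a) If $\log p-t-\log q\in L$, then $\mathbb P_p\mathcal K_t\le\mathbb P_{\tilde q}$.*

*(b) If $p\le p'$ and $(\log p'-t')-(\log p-t)\in L$, then $\mathbb P_p\mathcal K_t\le\mathbb P_{p'}\mathcal K_{t'}$.*

*Proof.* Realize $A$ as $\{e:\xi_e+\log p_e>0\}$. By memorylessness, the positive values $\xi_e+\log p_e$ can serve as the marks. Let $X^\circ=\xi+\log p-t$ be the uncensored array.

If $u\le t$, then $(X^\circ+u)_+$ vanishes on non-edges. So Step 2 succeeds exactly when $X^\circ$ has a rigid solution with $u\le t$, and then the censored and uncensored arrays give the same $R$. Moreover, adding $\ell\in L$ to $X^\circ$ replaces $u$ by $u-\ell$ and leaves $R$ unchanged.

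For (b), use the same $\xi$ for both graphs. The two arrays $R$ coincide, and
$$u'-t'=u-t+\log(p/p')\le u-t.$$
So the second run passes Step 2 whenever the first does. Steps 3 and 4 depend only on $R$.

For (a), $R$ is also the array obtained from $X=\xi+\log q$. Let $u$ now denote the solution for this $X$. Dropping the inequality in Step 2 can only increase the output measure. By Lemma IV.1, we may then replace $v$ by $u$ without changing that measure. When $u\ge-\delta$, the output is $\{R>u+\delta\}=\{X>\delta\}$. The last graph has law $\mathbb P_{\tilde q}$. ∎

### B. Estimating the Tangent Space and the Curvature

Set
$$m=\lfloor n/\log n\rfloor,\qquad \sigma=n^{-1/2}\log n,\qquad \delta=n^{-1/2}\log^2 n .$$
Choose disjoint node sets $S_0,S_1,S_2$ of size $m$ uniformly at random. Let $V$ be the set of remaining nodes and $E$ the set of pairs in $V$. Let $\Psi$ be an antiderivative of $f$.

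**(T1) Revealed estimate.** Let $\hat\Theta$ minimize
$$\sum_{i,j\in S_0}[\Psi(M_{ij})-A_{ij}M_{ij}]+10\sqrt m\,\|M\|_*$$
over symmetric matrices $M$. Let $U\in\mathbb R^{m\times k}$ hold orthonormal eigenvectors for its $k$ eigenvalues of largest modulus, and put $\Gamma_0=U^T\hat\Theta U/m$. Abstain unless $s_k(\Gamma_0)\ge\epsilon/2$.

For $i\notin S_0$, let $y_i\in\mathbb R^k$ minimize
$$\sum_{j\in S_0}\left[\Psi(\sqrt m\,(Uy)_j)-A_{ij}\sqrt m\,(Uy)_j\right].$$
Put $\Theta^{(0)}_{ij}=y_i^T\Gamma_0^{-1}y_j$. Abstain unless $\epsilon/2\le f(\Theta^{(0)})\le1-\epsilon/2$ on $E$. With $\Lambda=\log f$, define on $E$
$$q=e^{-\delta}f(\Theta^{(0)}),\qquad \tilde q=e^{-\delta}q,\qquad L=\left\{\left(\Lambda'(\Theta^{(0)}_{ij})(a_i^Ty_j+a_j^Ty_i)\right)_{ij}:a_i\in\mathbb R^k\right\}.$$

**(T2) Hidden estimates.** For nodes outside $S_0$, put
$$w_j=\Gamma_0^{-1}y_j,\qquad Z=\Theta^{(0)}+\frac{A-f(\Theta^{(0)})}{f'(\Theta^{(0)})}.$$
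For $\nu=1,2$ and $i\in V$, let
$$y_i^{(\nu)}=\frac1m\sum_{j\in S_\nu}Z_{ij}w_j,\qquad \Gamma_\nu=\frac1{m^2}\sum_{j,l\in S_\nu}Z_{jl}w_jw_l^T .$$
Abstain unless $s_k(\Gamma_\nu)\ge\epsilon/2$ for both $\nu$. Put $\Theta^{(\nu)}_{ij}=(y_i^{(\nu)})^T\Gamma_\nu^{-1}y_j^{(\nu)}$. This is a rank-$k$ form of the estimator $A\mathbf 1\mathbf 1^TA/\mathbf 1^TA\mathbf 1$ of [1].

**(T3) Edge deletion.** Form the jackknife estimate of $\log P$,
$$\hat\ell=2\Lambda\!\left(\tfrac12(\Theta^{(1)}+\Theta^{(2)})\right)-\tfrac12\Lambda(\Theta^{(1)})-\tfrac12\Lambda(\Theta^{(2)}),$$
and abstain if it is undefined. Apply $\mathcal K_t$, with $t=\hat\ell-\log q$, to the induced graph $A_V$. Return $(V,\tilde q,\tilde A)$.

The transformation uses convex optimization, linear algebra and one log-concave draw, for which see [20]. We analyze its exact execution. A sampling error in total variation adds at most that amount to the probability bounds below.

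### C. Analysis Under the Null Hypothesis

Constants depend only on $k,f,\epsilon$ and, where it appears, $K$. We take $n$ large in terms of these quantities.

**Theorem IV.3.** *Let $A\sim\mathbb P_P$ with $P\in\mathcal M_k$. Given $(V,\tilde q)$, let $A'$ be a fresh draw from $\mathbb P_{\tilde q}$.*

*(a) Let $\psi$ be any measurable function with values in $[0,1]$, set to $0$ when abstention leaves an argument undefined. Then*
$$\mathbb E\,\psi(V,\tilde q,\tilde A)\le\mathbb E\,\psi(V,\tilde q,A')+Cn^{-1/2}\log^4n .$$

*(b) Suppose that $P$ is regular. With probability at least $1-Cn^{-2}$, there is no abstention, $\max_{e\in E}|\tilde q_e-p_e|\le C\delta$, and $\tilde A$ is obtained from $A_V$ by deleting at most $Cn^{3/2}\log^2n$ edges. Moreover,*
$$d_{\rm TV}\big((V,\tilde q,\tilde A),(V,\tilde q,A')\big)\le Cn^{-1/2}\log^4n .$$

*Proof.* See Sections VII-C and VII-D. ∎

The function $\psi$ may depend on the true $P$. It may not depend on the hidden estimates.

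*Remark 1.* If $k=1$ and $f(x)=x$, then $L=\{(a_i+a_j)_{ij}\}$, which contains $\log q$ and $\log P$ for every positive null matrix $P$. With the offset $t\equiv\delta$, Proposition IV.2(a) then gives part (a) with no error term.

### D. Analysis Under Local Alternatives

Let $\mathcal H$ be the held-out data, consisting of the node partition and the entries of $A$ outside $E$.

**Theorem IV.4.** *Let $A\sim\mathbb P_P$ for a local alternative $P=P^0+\Delta$. On an $\mathcal H$-measurable event of probability at least $1-Cn^{-2}$, there is an $\mathcal H$-measurable array $\Delta^*$ with*
$$\max_{e\in E}|\Delta^*_e-\Delta^\perp_e|\le\frac{C}{\sqrt n\,\log n}$$
*such that, for every set $\mathcal E$ of graphs on $V$,*
$$\Pr(\text{abstention or }\tilde A\in\mathcal E\mid\mathcal H)\le C\,\mathbb P_{\tilde q+\Delta^*}(\mathcal E)^{1/2}+Cn^{-2}.$$

*Proof.* See Section VII-D. ∎

Take $\mathcal E$ to be the acceptance region of a test designed for known edge probabilities. If that test is uniformly consistent against the signals $\Delta^\perp+o(n^{-1/2})$, then it remains consistent when applied to $\tilde A$.

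## V. Test Statistic

Let $N=|V|$, and define the analogue of the statistic in [1] by
$$\tilde B=\frac{\tilde A-\tilde q}{\sqrt{\tilde q(1-\tilde q)}},\qquad \tilde T=N^{2/3}\left(\|N^{-1/2}\tilde B\|_{\rm op}-2\right).$$
Let $F_1$ be the Tracy–Widom distribution function, and fix $\alpha\in(0,1)$. The spectral test rejects if there is no abstention and $\tilde T\ge F_1^{-1}(1-\alpha/2)$.

### A. False Alarm Rate

**Corollary V.1.**

*(a) Take any statistic of $(V,\tilde q,\tilde A)$ and compute its Monte Carlo p-value against independent draws from $\mathbb P_{\tilde q}$, setting the p-value to $1$ on abstention. For every $P\in\mathcal M_k$, the p-value is at most $\alpha$ with probability at most $\alpha+Cn^{-1/2}\log^4n$.*

*(b) The spectral test has false alarm rate at most $\alpha+o(1)$, uniformly over $\mathcal M_k$.*

*(c) For regular $P\in\mathcal M_k$, both $N^{2/3}(\lambda_1(N^{-1/2}\tilde B)-2)$ and $N^{2/3}(-\lambda_N(N^{-1/2}\tilde B)-2)$ converge in law to $F_1$.*

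*Proof.* By Theorem IV.3, it suffices to replace $\tilde A$ by $A'$. Part (a) then follows from exchangeability.

Given $(V,\tilde q)$, the standardized matrix divided by $\sqrt N$ has independent centered entries of variance $1/N$, bounded by $C/\sqrt N$. For every sequence of such matrices, each rescaled extreme eigenvalue converges in law to $F_1$ [21, Theorem 2.7]. The convergence is therefore uniform in $\tilde q$. This gives (c), and a union bound gives (b). ∎

### B. Power

**Corollary V.2.** *For a sequence of local alternatives, let*
$$\Sigma_{ij}=\frac{\Delta^\perp_{ij}}{\sqrt{n\,p^0_{ij}(1-p^0_{ij})}}.$$
*If $\liminf\|\Sigma\|_{\rm op}>1$, then the power of the spectral test tends to one for every $\alpha\in(0,1)$.*

*Proof.* By Theorem IV.4, it suffices to work under $\mathbb P_{\tilde q+\Delta^*}$, along an arbitrary admissible sequence. There the entries of $\tilde B$ have variance $1+O(n^{-1/2})$. Hence
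$$N^{-1/2}\tilde B=H+\Sigma^*+H',$$
where $H$ is a Wigner ensemble, $\Sigma^*$ is the mean, and $H'$ has independent centered entries of size $O(1/n)$. In particular, $\|H'\|_{\rm op}\to0$ in probability.

After padding with zeros, $\|\Sigma^*-\Sigma\|_F\to0$ and $\|\Sigma^*\|_F\le C$. So $\Sigma^*$ has bounded rank up to an arbitrarily small error in operator norm. A perturbation of bounded rank and bounded norm $\beta>1$ moves the norm of $H$ to $\beta+1/\beta+o(1)$ [22, Theorem 2.7]. The different diagonal variance used in [22] changes the norm by $O(n^{-1/2})$. Since $\beta+1/\beta>2$, we obtain $\tilde T\to\infty$ in probability. ∎

*Remark 2.* Far from the null, the transformation may abstain. For $f(x)=x$ one can also reject whenever $s_{k+1}(A)>4\sqrt n$. By (3) below, this adds at most $e^{-n}$ to the false alarm rate. It detects every $P$ with $s_{k+1}(P)>8\sqrt n$ with probability at least $1-e^{-n}$.

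### C. Necessity of Abstention

**Proposition V.3.** *Let $k=2$ and $f(x)=x$. Consider any randomized procedure with outputs $(V,\tilde q,\tilde A)$. Suppose that under $\mathbb P_{1/2}$, with probability tending to one, it does not abstain, $|V|=n-o(n)$, and*
$$\|(\tilde A-\tilde q)-(A_V-\tfrac12)\|_F=o(n).$$
*Then there are matrices $P\in\mathcal M_2$, and tests of level $\alpha$ under $\mathbb P_{\tilde q}$, whose false alarm rate on $\tilde A$ tends to one.*

*Proof.* Fix $\beta>0$. For $x\in\{\pm1\}^n$, let $p^x_{ij}=\frac12+\beta x_ix_j/n$, which defines a member of $\mathcal M_2$. Put
$$Y=\frac1n\sum_{i<j}x_ix_j(A_{ij}-\tfrac12),\qquad \tilde Y=\frac1n\sum_{i<j,\ i,j\in V}x_ix_j(\tilde A_{ij}-\tilde q_{ij}).$$
By Chebyshev's inequality, the test $\tilde Y>\alpha^{-1/2}$ has level $\alpha$ under $\mathbb P_{\tilde q}$.

Let $x$ be uniform. If $A\sim\mathbb P_{1/2}$ is independent of $x$, computing the variance over $x$ shows that $Y-\tilde Y\to0$ in probability. The joint law with $A\sim\mathbb P_{p^x}$ has a likelihood ratio with second moment at most $(1+4\beta^2/n^2)^{n^2}$. So under that law too, abstention has vanishing probability and $Y-\tilde Y\to0$.

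Under that law, $Y$ has mean $\beta/2+o(1)$ and variance at most $1$. Thus for some $x$ the test rejects with probability $1-O(\beta^{-2})-o(1)$. Let $\beta\to\infty$ slowly. ∎

## VI. Conclusion

For regular dense models of fixed rank, a single snapshot yields a graph with known edge probabilities, up to a vanishing error in total variation. The cost is a vanishing fraction of the nodes and edges. Null distributions derived for known parameters then apply directly, and local signals survive in the sense of Theorem IV.4.

The guarantees are asymptotic. We have not optimized the constants or run simulations. Sparse graphs, growing $k$, and eigenvalues of order between $\sqrt n$ and $n$ remain open for this approach.

## VII. Appendix

### A. Notation and Conventions

For vectors and arrays, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the largest absolute entry. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For arrays, $O(\cdot)$ is entrywise. A set of pairs is identified with its indicator. "With high probability" means with probability $1-O(n^{-10})$.

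We use the inequalities of Hoeffding, Bernstein and Bennett and the bounded differences inequality [23], as well as the matrix Bernstein inequality [24]. For a graph on $m$ nodes with independent edges, Hoeffding's inequality on a $1/4$-net gives
$$\Pr(\|A-\mathbb EA\|_{\rm op}>4\sqrt m)\le2\cdot9^me^{-4m}\le e^{-m}. \tag{3}$$

We also use two facts about log-concave probability measures $\mu$.

- **(F1)** [25] Suppose that $\mu$ has density $e^{-\varphi}$ on a convex set, with $\nabla^2\varphi\succeq cI$. If $h$ is $C$-Lipschitz, then $\int e^{h-\int h\,d\mu}\,d\mu\le e^{C^2/(2c)}$.
- **(F2)** [26] If $\mathcal C$ is convex and symmetric about $0$, then $1-\mu(3\mathcal C)\le(1-\mu(\mathcal C))^2$.

### B. Useful Lemmas

**Lemma VII.1 (Tangent spaces).** *On a set of at most $n$ nodes, let $\|y_i\|\le C$ and $\sum_iy_iy_i^T\succeq cnI$. Let $\kappa$ and $\gamma$ be arrays with entries in $[c,C]$, and let $L$ be the space of arrays $z_{ij}=\kappa_{ij}(a_i^Ty_j+a_j^Ty_i)$.*

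*(a) Every $z\in L$ satisfies $\|z\|_\infty\le C'\|z\|/\sqrt n$.*

*(b) The $\gamma$-weighted projection of an array $b$ on $L$ has coefficients with $\max_i\|a_i\|\le C'\beta$, where*
$$\beta=\max_i\Big\|\frac1n\sum_j\gamma_{ij}\kappa_{ij}b_{ij}y_j\Big\|$$
*and the term $j=i$ is counted twice.*

*Proof.* Let $a$ and $Y$ be the matrices with rows $a_i$ and $y_i$. Adding $YS$ to $a$, with $S$ skew-symmetric, does not change $z$. So for the representation of least norm, $Y^Ta$ is symmetric. Then
$$\|aY^T+Ya^T\|_F^2=2\|aY^T\|_F^2+2\|Y^Ta\|_F^2\ge cn\|a\|_F^2 .$$
Since $\|z\|_\infty\le C\|a\|_F$, this proves (a).

If $z$ is the projection of $b$, then
$$cn\|a\|_F^2\le\sum_e\gamma_ez_e^2=\sum_e\gamma_eb_ez_e\le n^{3/2}\beta\|a\|_F .$$
Hence $\sum_j\|a_j\|\le Cn\beta$. With $j=i$ again counted twice, the normal equation at node $i$ is
$$\Big(\sum_j\gamma_{ij}\kappa_{ij}^2y_jy_j^T\Big)a_i=\sum_j\gamma_{ij}\kappa_{ij}\left(b_{ij}-\kappa_{ij}a_j^Ty_i\right)y_j .$$
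The matrix on the left is at least $cnI$, and the right side is $O(n\beta)$. ∎

Let $\mathcal F$ be generated by the partition, the entries of $A$ with an index in $S_0$, and the entries within $S_1$ and within $S_2$. It determines $V$, $q$, $L$ and the checks in (T1) and (T2).

**Lemma VII.2 (The estimates).** *Let $A\sim\mathbb P_{P^0+\Delta}$, where $P^0=f(\Theta)\in\mathcal M_k$ and $\|\Delta\|_\infty\le K/\sqrt n$. On an $\mathcal F$-measurable event of high probability, (a) and (b) hold whenever the checks in (T1) and (T2) pass.*

*(a) The column space of $\Theta$ has a basis with bounded rows $x_i\in\mathbb R^k$ such that $y_i=x_i+O(\sigma)$ for $i\notin S_0$. Also $\Theta^{(0)}=\Theta+O(\sigma)$.*

*(b) Given $\mathcal F$, there are independent $\mathcal H$-measurable vectors $g_i^\nu$, for $i\in V$ and $\nu=1,2$, such that $\Omega=\{\max_{i,\nu}\|g_i^\nu\|\le C\sigma\}$ has high probability. On $\Omega$, the array $\hat\ell$ is defined and*
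$$\log p^0-\hat\ell=\rho-\ell,\qquad \ell\in L,\qquad\ell=O(\sigma),\qquad\rho=O(\sigma^2).$$
*Given $\mathcal F$, the entry $\rho_{ij}$ depends only on $g_i=(g_i^1,g_i^2)$ and $g_j$. If $\Delta=0$, then $\mathbb E[\rho_{ij}\mid\mathcal F,\Omega]=O(\sigma^3)$ for $i\ne j$.*

*(c) If $P^0$ is regular, then with high probability the checks pass and $\sum_{i\in V}x_ix_i^T\succeq cnI$.*

*Proof.* **(a)** The subscript $00$ denotes the block on $S_0$. By (3), $\|(A-P^0)_{00}\|_{\rm op}\le5\sqrt m$ with high probability.

Write $D=\hat\Theta-\Theta_{00}=D'+D''$, where $D''$ is the compression of $D$ to $\ker\Theta_{00}$. Then $\operatorname{rank}D'\le2k$ and $\|\hat\Theta\|_*\ge\|\Theta_{00}\|_*+\|D''\|_*-\|D'\|_*$. Strong convexity of $\Psi$ gives
$$c\|D\|_F^2\le5\sqrt m\,\|D\|_*+10\sqrt m\,(\|D'\|_*-\|D''\|_*)\le15\sqrt{2km}\,\|D\|_F .$$
Thus $\|D\|_F\le C\sqrt m$.

Put $\bar\Gamma_0=U^T\Theta_{00}U/m=\Gamma_0+O(m^{-1/2})$. By the first check, it has a bounded inverse. For all $i$, define the bounded vectors
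$$x_i=m^{-1/2}U^T\Theta_{S_0,i},\qquad \bar w_i=\bar\Gamma_0^{-1}x_i .$$
Since $\operatorname{rank}\Theta\le k$ and $\bar\Gamma_0$ is invertible, the Nyström identity $\Theta_{ij}=x_i^T\bar\Gamma_0^{-1}x_j$ holds exactly.

Let $\bar W$ have rows $\bar w_j$, $j\in S_0$. The columns of $U$ are eigenvectors of $\hat\Theta$, so $(I-UU^T)\Theta_{00}U=-(I-UU^T)DU$. Therefore
$$\|\bar W-\sqrt m\,U\|_{\rm op}\le C. \tag{4}$$
In particular, $\Theta_{S_0,i}=\bar Wx_i$ is within Euclidean distance $C$ of $\sqrt m\,Ux_i$.

The objective that defines $y_i$ is $cm$-strongly convex. Its gradient at $x_i$ has norm at most
$$\sqrt m\left(C+\|U^T(A-P^0)_{S_0,i}\|\right)\le C\sqrt{m\log n}$$
with high probability. Here we used Hoeffding's inequality and the independence of $U$ and $A_{S_0,i}$, given the partition. So $y_i=x_i+O(\sigma)$, and (a) follows.

**(b)** Condition on the partition and on the entries with an index in $S_0$. The $Z_{ij}$ are then independent and bounded. By Taylor's formula,
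$$\mathbb EZ=\Theta+O(\tau),\qquad\tau=\sigma^2+\|\Delta\|_\infty\le C\sigma .$$
Define
$$M_\nu=\frac1m\sum_{j\in S_\nu}w_j\bar w_j^T,\qquad\bar\Gamma_\nu=M_\nu\bar\Gamma_0M_\nu^T,\qquad g_i^\nu=\frac1m\sum_{j\in S_\nu}(Z_{ij}-\Theta_{ij})w_j .$$
Then $y_i^{(\nu)}=M_\nu x_i+g_i^\nu$. By Hoeffding's inequality, $\Gamma_\nu=\bar\Gamma_\nu+O(\tau)$ with high probability. If the check in (T2) passes, $\bar\Gamma_\nu$ has a bounded inverse, and $M_\nu^T\bar\Gamma_\nu^{-1}M_\nu=\bar\Gamma_0^{-1}$.

Now condition on $\mathcal F$. The $g_i^\nu$ use disjoint entries of $A$, so they are independent. They are bounded and have means $O(\tau)$, and $\Omega$ has high probability by Hoeffding's inequality. Since $\Omega$ is a product event, conditioning on it preserves independence and the bound on the means.

Expanding the definition of $\Theta^{(\nu)}$ gives
$$D^\nu_{ij}:=\Theta^{(\nu)}_{ij}-\Theta_{ij}=(a_i^\nu)^Tx_j+(a_j^\nu)^Tx_i+(g_i^\nu)^T\Gamma_\nu^{-1}g_j^\nu,$$
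where
$$a_i^\nu=M_\nu^T\Gamma_\nu^{-1}g_i^\nu+\tfrac12M_\nu^T(\Gamma_\nu^{-1}-\bar\Gamma_\nu^{-1})M_\nu x_i .$$
On $\Omega$, the vector $a_i^\nu$ is $O(\sigma)$ and has mean $O(\tau)$.

All arguments of $\Lambda$ below are within $O(\sigma)$ of $\Theta^{(0)}$. There $f\ge\epsilon/4$, so $\Lambda$ has three bounded derivatives. In the Taylor expansion of $\hat\ell$, the squares of $D^1$ and $D^2$ cancel:
$$\hat\ell=\log p^0+\tfrac12\Lambda'(\Theta)(D^1+D^2)+\tfrac12\Lambda''(\Theta)D^1D^2+O(\sigma^3).$$

Let $\ell\in L$ have coefficients $a_i=(a_i^1+a_i^2)/2$, and set $\rho=\log p^0-\hat\ell+\ell$. The vectors
$$\eta_{ij}=\Lambda'(\Theta^{(0)}_{ij})y_j-\Lambda'(\Theta_{ij})x_j$$
are $\mathcal F$-measurable and $O(\sigma)$. We obtain
$$\rho_{ij}=a_i^T\eta_{ij}+a_j^T\eta_{ji}-\tfrac12\Lambda'(\Theta_{ij})\sum_\nu(g_i^\nu)^T\Gamma_\nu^{-1}g_j^\nu-\tfrac12\Lambda''(\Theta_{ij})D^1_{ij}D^2_{ij}+O(\sigma^3).$$
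Every term is $O(\sigma^2)$.

Suppose that $\Delta=0$ and $i\ne j$, so that $\tau=\sigma^2$. The first two terms have mean $O(\sigma^3)$. The next two are products of independent factors with means $O(\sigma^2)$, so they have mean $O(\sigma^4)$.

**(c)** Diagonalize $\Theta$ as $\Theta_{ij}=\chi_i^TJ\chi_j$, with $n^{-1}\sum_i\chi_i\chi_i^T=I$ and $s_k(J)\ge\epsilon$. The $\chi_i$ are bounded, because $\|J\chi_i\|^2=n^{-1}\sum_j\Theta_{ij}^2$. By Hoeffding's inequality for sampling without replacement, the averages of $\chi_i\chi_i^T$ over $S_0$, $S_1$, $S_2$ and $V$ are $I+o(1)$ with high probability.

Hence $s_k(\Gamma_0)\ge\epsilon-o(1)$. The proof of (a) used only this check, so the range check in (T1) passes as well.

We have $\bar w_i=Q\chi_i$ for some matrix $Q$, and (4) gives $QQ^T=I+o(1)$. Therefore $M_\nu=I+o(1)$ and $\Gamma_\nu=\Gamma_0+o(1)$, so the check in (T2) passes. The last claim follows from $x_i=\bar\Gamma_0Q\chi_i$. ∎

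**Lemma VII.3 (Local behavior of $\mathcal K_t$).** *In the setting of Section IV-A, let $|E|\le n^2$, $\delta=n^{-1/2}\log^2n$ and $c\le q\le1-c$. Assume that $\|z\|_\infty\le C\|z\|/\sqrt n$ for all $z\in L$. Let $p\in(0,1]^E$ and $p^*$ satisfy*
$$\|p^*-q\|_\infty\le C/\sqrt n,\qquad\|\Pi[\omega(p^*-q)]\|\le C,\qquad\log p-t-\log p^*\in L,\qquad p\ge e^{\delta/2}p^* .$$
*Apply $\mathcal K_t$ to $A\sim\mathbb P_p$. Then for every set $\mathcal E$ of graphs,*
$$\Pr(\text{abstention or }\tilde A\in\mathcal E)\le C'\,\mathbb P_{e^{-\delta}p^*}(\mathcal E)^{1/2}+C'n^{-2}.$$
*Moreover, in the coupling of Proposition IV.2, $\tilde A\supseteq\{\xi+\log p^*>2\delta\}$ with probability at least $1-C'n^{-2}$.*

*Proof.* Put $r=\xi+\log p^*$ and $G^0=\{r>0\}$. Each $r_e$ has density at most $1$, and $\mathbb EG^0=\mathbb E\,r_+=p^*$. As in Proposition IV.2, we may compute $R$ from $X=r$. If $u$ is the solution for this array, the inequality in Step 2 of $\mathcal K_t$ reads $p^*e^u\le p$.

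The assumption on $L$ gives $\Pi_{ee}\le C/n$ and $\dim L\le Cn$. So for any array $\zeta$ of independent, uniformly bounded variables, the matrix Bernstein inequality gives
$$\|\Pi\operatorname{diag}(\zeta-\mathbb E\zeta)\Pi\|_{\rm op}\le C\sigma \tag{5}$$
with high probability. In particular, with high probability all $z\in L$ satisfy
$$\sum_{e:\,r_e>2\delta}z_e^2\ge c\|z\|^2,\qquad\sum_{e:\,r_e\le-2\delta}z_e^2\ge c\|z\|^2. \tag{6}$$

*Step 1: the solution is small.* Let $H$ be the operator $\Pi\operatorname{diag}(\omega p^*)\Pi$ on $L$, and set
$$u^0=-H^{-1}\Pi[\omega(r_+-q)].$$
By assumption, $\|\mathbb Eu^0\|\le C$. Each $u_e^0-\mathbb Eu^0_e$ is a combination of independent sub-exponential variables whose coefficient vector has norm $O(n^{-1/2})$. Apply Bernstein's inequality to these coordinates and to a $1/2$-net of the unit sphere of $L$. With high probability,
$$\|u^0\|_\infty\le C\sigma,\qquad\|u^0\|\le C\sqrt n .$$

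The gradient of $\Phi$ at $u^0$ is
$$\Pi[\omega(G^0-p^*)u^0]+\Pi\left[\omega\left((r+u^0)_+-r_+-G^0u^0\right)\right].$$
By (5), the first term has norm at most $C\sigma\|u^0\|$. The array in the second term is supported on $J=\{|r|\le C\sigma\}$ and is bounded there by $C|u^0|$. By (5), $\|\Pi\operatorname{diag}(J)\Pi\|_{\rm op}\le C\sigma$. So the second term also has norm at most $C\sigma\|u^0\|\le C\log n$.

By (6), $\Phi$ is $c$-strongly convex on $\{\|u\|_\infty\le2\delta\}$. This set contains the ball of radius $c\log^2n$ about $u^0$ in $L$. Hence (1) has a solution within distance $C\log n$ of $u^0$. It is rigid by (6), and for a suitable constant $C_1$ it lies in
$$\mathcal C=\{z\in L:\ \|z\|_\infty\le\delta/2,\ \|z\|\le C_1\sqrt n\}.$$
In particular $p^*e^u\le p$, so Step 2 of $\mathcal K_t$ succeeds.

*Step 2: a uniform bound.* We claim that with high probability,
$$\sum_e|z_e|\,\mathbf 1\{|r_e|\le|u'_e|\}\le C\sqrt n\quad\text{for all }u'\in\mathcal C\text{ and all unit }z\in L. \tag{7}$$
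It suffices to take $z$ in a $1/n$-net and $u'$ in a $1$-net, with $|u'_e|$ replaced by $|u'_e|+C/\sqrt n$. There are at most $e^{Cn\log n}$ such pairs.

For each pair, the sum has mean at most $C\sqrt n$ and variance at most $C\delta$. Its terms are at most $M=C/\sqrt n$. By Bennett's inequality, it exceeds its mean by $x$ with probability at most
$$\exp\left(-\frac{x}{2M}\log\left(1+\frac{xM}{C\delta}\right)\right).$$
For $x=C_2\sqrt n$ this is at most $e^{-cC_2n\log n}$. Taking $C_2$ large proves (7).

*Step 3: the two densities are comparable.* On $3\mathcal C$, the indicators in (2) equal $1$ for both $q$ and $p^*$. There $\pi_q\propto e^h\pi_{p^*}$, where
$$h(v)=\sum_{e\notin G}\log\frac{1-q_ee^{v_e}}{1-p^*_ee^{v_e}} .$$
Its gradient on $L$ is $\Pi[(1-G)\phi(v)]$, with
$$\phi_e(v_e)=\frac{(p_e^*-q_e)e^{v_e}}{(1-p_e^*e^{v_e})(1-q_ee^{v_e})}.$$
Both $\phi_e$ and $\phi_e'$ are $O(n^{-1/2})$. We have
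$$\nabla h(0)=\Pi[\omega(p^*-q)]-\Pi[(G^0-p^*)\phi(0)]-\Pi[(G-G^0)\phi(0)].$$

The first term has bounded norm by assumption. The second has bounded norm with high probability, by Hoeffding's inequality on a $1/2$-net. The third has bounded norm by (7), because $G_e\ne G^0_e$ implies $|r_e|\le|u_e|$. Finally, $\|\nabla h(v)-\nabla h(0)\|\le C\|v\|/\sqrt n\le C$ on $3\mathcal C$.

Call $R$ *good* if the following three conditions hold:

- $h$ is $C$-Lipschitz on $3\mathcal C$;
- $\sum_{e\notin G}z_e^2\ge c\|z\|^2$ for all $z\in L$;
- $\pi_{p^*}(\mathcal C^c\mid R)\le n^{-5}$.

The first two hold with high probability, by the preceding bounds and (6). By Step 1, Lemma IV.1 and Markov's inequality, the third fails with probability $O(n^{-5})$.

Fix a good $R$. Let $\mu_0$ and $\mu_1$ be $\pi_q$ and $\pi_{p^*}$ conditioned on $3\mathcal C$. The second condition makes $\mu_1$ strongly log-concave. By Jensen's inequality and (F1),
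$$\int\left(\frac{d\mu_0}{d\mu_1}\right)^2d\mu_1\le\int e^{2(h-\int h\,d\mu_1)}\,d\mu_1\le C .$$
So $\mu_0(S)\le C\mu_1(S)^{1/2}$ for every measurable $S$.

Let $\beta=\pi_q(\mathcal C^c\mid R)<1$. By (F2),
$$\mu_0(\mathcal C^c)\ge1-\frac{1-\beta}{1-\beta^2}\ge\frac\beta2 .$$
Therefore
$$\pi_q(\mathcal C^c\mid R)\le Cn^{-5/2},\qquad\pi_q(S\mid R)\le C\,\pi_{p^*}(S\mid R)^{1/2}\quad\text{for }S\subset\mathcal C. \tag{8}$$

*Step 4: conclusion.* If $v\in\mathcal C$, then Step 3 of $\mathcal K_t$ does not abstain. Apply (8) to
$$S=\{v\in\mathcal C:\{R>v+\delta\}\in\mathcal E\}$$
and average over $R$. By Jensen's inequality and Lemma IV.1, the probability in the lemma is at most
$$C\Pr\big(u\in\mathcal C,\ \{R>u+\delta\}\in\mathcal E\big)^{1/2}+Cn^{-2}.$$
For $u\in\mathcal C$ we have $\{R>u+\delta\}=\{r>\delta\}$, and the latter graph has law $\mathbb P_{e^{-\delta}p^*}$. This proves the first claim. If $u,v\in\mathcal C$, then $r_e>2\delta$ implies $R_e>v_e+\delta$, which proves the second. ∎

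### C. Proof of Theorem IV.3(a)

Apply Lemma VII.2 with $\Delta=0$. Condition on $\mathcal F$, within the event of that lemma. If a check fails, the transformation abstains and there is nothing to prove. Otherwise condition also on $\Omega$. The discarded events have total probability $O(n^{-10})$.

The vectors $g=(g_i)_{i\in V}$ are independent of each other and of $A_V\sim\mathbb P_p$. Put
$$q'=e^{2\delta}q,\qquad p'(g)=q'e^{\rho(g)} .$$
Since $p=qe^{\delta+O(\sigma)}$, we have $p\le p'(g)\le1-c$. Moreover,
$$(\log p'(g)-2\delta)-(\log p-t)=\rho-(\log p-\hat\ell)=\ell\in L .$$
By Proposition IV.2(b), $\mathbb P_p\mathcal K_{t(g)}\le\mathbb P_{p'(g)}\mathcal K_{2\delta}$ for every $g$.

The procedure $\mathcal K_{2\delta}$ on the right does not depend on $g$. We can therefore average over $g$, and the law of $\tilde A$ is at most $\mathbb Q\mathcal K_{2\delta}$, where $\mathbb Q=\mathbb E_g\mathbb P_{p'(g)}$. By Proposition IV.2(a), $\mathbb P_{q'}\mathcal K_{2\delta}\le\mathbb P_{\tilde q}$. It remains to bound $d_{\rm TV}(\mathbb Q,\mathbb P_{q'})$.

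Let $g'$ be an independent copy of $g$, and put $\zeta=e^\rho-1$. Then
$$1+\chi^2(\mathbb Q\,\|\,\mathbb P_{q'})=\mathbb E\prod_e\left(1+\frac{q'_e}{1-q'_e}\zeta_e(g)\zeta_e(g')\right)\le\mathbb E\,e^{Y},$$
where
$$Y=\sum_e\frac{q'_e}{1-q'_e}\zeta_e(g)\zeta_e(g').$$

By Lemma VII.2(b), $\mathbb E\zeta_e$ is $O(\sigma^3)$ off the diagonal and $O(\sigma^2)$ on it. So $\mathbb EY\le C(n^2\sigma^6+n\sigma^4)$. Changing one $g_i$ or one $g_i'$ affects at most $n$ terms of $Y$, and so changes $Y$ by at most $Cn\sigma^4$. The bounded differences inequality gives
$$\mathbb E\,e^Y\le\exp\left(C(n^2\sigma^6+n\sigma^4+n^3\sigma^8)\right)\le1+\frac{C\log^8n}{n}.$$
Hence $d_{\rm TV}(\mathbb Q,\mathbb P_{q'})\le Cn^{-1/2}\log^4n$. Since $(V,\tilde q)$ is $\mathcal F$-measurable, averaging over $\mathcal F$ completes the proof. ∎

### D. Proof of Theorems IV.4 and IV.3(b)

Condition on $\mathcal H$, within the events of Lemma VII.2(a)–(c), including $\Omega$. Lemma VII.1 then applies both to $L$ and to the tangent space at $P^0$. We construct an array $p^*$ that satisfies the assumptions of Lemma VII.3.

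By Lemma VII.1(b),
$$\Delta_{ij}-\Delta^\perp_{ij}=f'(\Theta_{ij})(a_i^Tx_j+a_j^Tx_i)\quad\text{with }a_i=O(n^{-1/2}).$$
So $\Delta^\perp=O(n^{-1/2})$, and $(\Delta-\Delta^\perp)/p^0$ is within $O(\sigma^2)$ of the element of $L$ with the same coefficients. Also $\log p=\log p^0+\Delta/p^0+O(1/n)$. Combining these facts with Lemma VII.2(b) gives
$$\log p-\hat\ell=\ell'+\Delta^\perp/p^0+O(\sigma^2),\qquad\ell'\in L,\qquad\ell'=O(\sigma). \tag{9}$$

Let $b$ be the residual of $\log p-\hat\ell$ after projection on $L$ with weights $q/(1-q)$. By the definition of $\Delta^\perp$, for every $i$,
$$\sum_{j=1}^n\frac{f'(\Theta_{ij})\,\Delta^\perp_{ij}}{p^0_{ij}(1-p^0_{ij})}\,x_j=0,$$
with $j=i$ counted twice. Only $3m$ nodes lie outside $V$, and $q$, $\Theta^{(0)}$, $y_j$ are within $O(\delta)$ of $p^0$, $\Theta$, $x_j$. Hence, for $i\in V$,
$$\frac1n\sum_{j\in V}\frac{q_{ij}}{1-q_{ij}}\,\Lambda'(\Theta^{(0)}_{ij})\,\frac{\Delta^\perp_{ij}}{p^0_{ij}}\,y_j=O\left(\frac1{\sqrt n\,\log n}\right).$$
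Lemma VII.1(b) and (9) now give
$$b=\frac{\Delta^\perp}{p^0}+O\left(\frac1{\sqrt n\,\log n}\right). \tag{10}$$

Set $p^*=qe^b$. The assumption on $L$ in Lemma VII.3 is Lemma VII.1(a), and the other four assumptions hold as follows.

- By (10), $p^*-q=O(n^{-1/2})$.
- We have $\omega(p^*-q)=\omega qb+O(1/n)$ and $\Pi[\omega qb]=0$. So $\|\Pi[\omega(p^*-q)]\|\le C$.
- By the choice of $b$, $\log p-t-\log p^*=\log p-\hat\ell-b\in L$.
- Finally, $p/p^*=e^{\delta+O(\sigma)}\ge e^{\delta/2}$.

Put $\Delta^*=e^{-\delta}p^*-\tilde q=\tilde q(e^b-1)$. Since $\tilde q=p^0+O(\delta)$, the bound on $\Delta^*-\Delta^\perp$ follows from (10). Lemma VII.3 then proves Theorem IV.4.

For Theorem IV.3(b), take $\Delta=0$ and $\mathcal E=\emptyset$. Abstention then has probability $O(n^{-2})$, and $\tilde q=p+O(\delta)$. By the last claim of Lemma VII.3, outside an event of probability $O(n^{-2})$ every deleted edge satisfies
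$$-\log p_e<\xi_e\le2\delta-\log p^*_e .$$
These are independent events of probability $O(\delta)$. By Bernstein's inequality, at most $C\delta n^2=Cn^{3/2}\log^2n$ of them occur with high probability. The total variation bound follows from part (a) and the bound on abstention. ∎
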